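# On Intermediate Singular Values of Matrix Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Womersley computed the subdifferential of the sum of the largest singular values of a matrix valued function. For a singular value inside a group of equal ones, the corresponding formula is in general only an upper estimate. We find sharp conditions for it to be exact. Suppose that the function is locally Lipschitz and Gâteaux differentiable at a point where it has a positive singular value of multiplicity $t\ge3$, and put $h=\lfloor t/2\rfloor$. The formula gives the Michel–Penot subdifferential of all $t$ singular values whenever the compressed partial derivatives and the identity span a space of symmetric matrices of codimension less than $h(h+3)/2$. For smooth functions it then gives the Clarke subdifferential too. The bound is best possible for every $t$. For almost every value of the derivative, the Michel–Penot formula holds inside the group if and only if there are more than $t$ parameters. Sharp bounds are also obtained for centred sums within such a group, and for sums of the smallest singular values when these vanish.

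*Keywords:* singular value, subdifferential, chain rule, inertia.

## 1. Introduction

The subject of this paper is the subdifferential of an arbitrary singular value of a matrix $A(x)\in\mathbb R^{m\times n}$, $m\ge n$, which depends on parameters $x\in\mathbb R^s$. Throughout, $A$ is Lipschitz near $x$ and Gâteaux differentiable at $x$, with partial derivatives $A_1,\dots,A_s$ there. Let $A(x)=U\Sigma V^T$ be a singular value decomposition, and let $\sigma_{r+1}=\dots=\sigma_{r+t}$ be a maximal group of equal singular values of $A(x)$. We study

$$g=\sum_{i=a+1}^{a+\ell}\sigma_{r+i}\circ A,\qquad t=a+\ell+b,\quad \ell\ge1,\quad a,b\ge0 .$$

Thus $g$ omits the first $a$ and the last $b$ members of the group. It is a single singular value when $\ell=1$.

Suppose for now that $\sigma_{r+1}>0$. Let $U_2$ and $V_2$ consist of columns $r+1,\dots,r+t$ of $U$ and $V$, and let $S_t$ be the space of real symmetric matrices of order $t$. Put

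$$B_j=\tfrac12\,(U_2^TA_jV_2+V_2^TA_j^TU_2),\qquad \Psi=\{G\in S_t: 0\le G\le I,\ \operatorname{tr}G=\ell\},$$

$$\Gamma=\{(\langle B_1,G\rangle,\dots,\langle B_s,G\rangle):G\in\Psi\}. \tag{1.1}$$

Apart from the differentiable term $\sigma_1+\dots+\sigma_r$, Theorem 4.2 of Qi and Womersley [17] says that for $a=0$ the Michel–Penot subdifferential of $g$ is

$$\partial^\bullet g(x)=\Gamma. \tag{1.2}$$

Their proof, like that of Overton and Womersley [14] for eigenvalues, depends on convexity. Concavity gives the same formula for $b=0$.

Neither property is available when $a,b\ge1$. If the matrix itself is the variable, the answer is still known. Hiriart-Urruty and Lewis [8] showed that equal eigenvalues have the same Clarke and Michel–Penot subdifferentials. Lewis and Sendov [11] found the Clarke subdifferential of general functions of the singular values; see [3] for a recent extension.

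For a matrix valued function, however, the chain rule [4, Theorem 2.3.10] gives only an inclusion, unless one assumes regularity or surjectivity. Work on parametrized eigenvalues accordingly obtains equality at the ends of a group and uses the inclusion elsewhere; see Cox [5], Petrides and Tewodrose [16] and Vinokurov [18]. The inclusion can be strict. For $A(x)=\operatorname{diag}(1+x,1,1-x)$ the second singular value is constant near $0$, while $\Gamma=[-1,1]$.

We show that (1.2) survives far from surjectivity. Define the *defect* of the group by

$$d=\operatorname{codim}\mathcal L,\qquad \mathcal L=\operatorname{span}\{I,B_1,\dots,B_s\}\subseteq S_t .$$

A surjective derivative has $d=0$, and so do the nondegenerate critical points studied by Berkolaiko and Zelenko [1]. Our main result, Theorem 4.2, implies that (1.2) holds for every single member of a positive group with $t\ge3$ as soon as

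$$d<\tfrac12\,h(h+3),\qquad h=\lfloor t/2\rfloor .$$

It can fail when $d=h(h+3)/2$. So about a quarter of the dimensions of $S_t$ may be missing. For almost every derivative much less is needed: $t+1$ parameters are necessary and sufficient, whereas $d=0$ requires $t(t+1)/2-1$.

Section 2 bounds the dimension of a space of symmetric matrices which omits a given number of positive eigenvalues, or on which two given eigenvalues always coincide. This complements the work of Friedland and Loewy [7], who asked when a space contains *some* nonzero matrix with a multiple largest eigenvalue. Section 3 turns these bounds into a max characterization, which Section 4 applies to matrix valued functions. Section 5 treats zero singular values, for which the formula and the thresholds are different.

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and $\langle X,Y\rangle=\operatorname{tr}XY^T$. We write $\pi(X)$ for the number of positive eigenvalues of $X$, and $X[k]$ for its leading principal submatrix of order $k$. For $X\in S_N$ we shall use the interlacing inequalities [10]

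$$\lambda_i(X)\ge\lambda_i(X[k])\ge\lambda_{i+N-k}(X).$$

For subspaces $W\subseteq S_N$ and $F\subseteq\mathbb R^N$, let $W_F=\{X\in W:XF=0\}$. We regard $W_F$ as a space of symmetric matrices acting on $F^\perp$. This does not change the nonzero eigenvalues, and the codimension of $W_F$ in $S_{N-\dim F}$ is at most that of $W$ in $S_N$.

The Michel–Penot subdifferential $\partial^\bullet g(x)$ [12], [13] and the Clarke subdifferential $\partial^\circ g(x)$ [4] are the compact convex sets with support functions

$$g^\bullet(x;y)=\sup_z\limsup_{\tau\downarrow0}\frac{g(x+\tau z+\tau y)-g(x+\tau z)}{\tau},\qquad g^\circ(x;y)=\limsup_{x'\to x,\ \tau\downarrow0}\frac{g(x'+\tau y)-g(x')}{\tau}.$$

Always $\partial^\bullet g(x)\subseteq\partial^\circ g(x)$. The one-sided directional derivative is written $g'(x;y)$. *Smooth* means continuously differentiable near $x$, and $B(y)=\sum_jy_jB_j$.

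## 2. Bounds on spaces of symmetric matrices

In this section and the next, $n$ denotes an arbitrary order. For $a\ge1$ and $n\ge a-1$ put

$$\delta_a(n)=\binom{n+1}2-\binom{n-a+2}2=(a-1)n-\binom{a-1}2 .$$

The first bound comes from a familiar extreme point argument; see Pataki [15], and also [7].

**Proposition 2.1.** *If $W$ is a subspace of $S_n$ and $\pi(X)<a$ for all $X\in W$, then $\dim W\le\delta_a(n)$.*

**Proof.** The nonempty closed convex set $\{P\in I+W:P\ge0\}$ contains no line, so it has an extreme point $P$. Let $\rho$ be the rank of $P$. No nonzero $X\in W$ has its range in that of $P$, since otherwise $P\pm\tau X\ge0$ for small $\tau$. Hence $\operatorname{codim}W\ge\binom{\rho+1}2$. Also $I-P\in W$ and $\pi(I-P)\ge n-\rho$, so $\rho\ge n-a+1$. □

The next lemma supplies an induction step. It expands a Schur complement, as in the study of spaces of bounded rank initiated by Flanders [6], but along a curved hypersurface.

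**Lemma 2.2.** *Let $W$ be a subspace of $S_n$. Let $\mathcal H$ be a $C^2$ submanifold of $W$ of codimension one, all of whose members have the same nullity $\nu\ge2$, and let $Z\in\mathcal H$.*

(a) *The restrictions to $\ker Z$ of the quadratic forms in $W$ make up the span of one form $\beta$, possibly zero.*

(b) *Unless $\nu=2$ and $\operatorname{rank}\beta=1$, there is a plane $F\subseteq\mathbb R^n$ such that the linear map $X\mapsto X|_F$, from $W$ to $\operatorname{Hom}(F,\mathbb R^n)$, has rank at most $2\lfloor n/2\rfloor-1$.*

**Proof.** Choose orthonormal coordinates with $Z=\operatorname{diag}(0_\nu,J)$, and partition all matrices accordingly. For small $X$, the inertia of $Z+X$ is the sum of the inertias of $J$ and of

$$S(X)=X_{11}-X_{21}^T(J+X_{22})^{-1}X_{21}. \tag{2.1}$$

Let $T$ be the tangent space of $\mathcal H$ at $Z$. For $X\in T$ there is a curve $Z+\tau X+\tau^2X'+o(\tau^2)$ in $\mathcal H$, with $X'\in W$. The Schur complement vanishes along this curve, so

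$$X_{11}=0,\qquad X_{21}^TJ^{-1}X_{21}=X'_{11}. \tag{2.2}$$

As $T$ has codimension one in $W$, the first equation proves (a).

Outside the excluded case, either $\operatorname{rank}\beta\ge2$ or $\beta$ has nullity at least two. So there is a plane $F\subseteq\ker Z$ on which $\beta$ is nondegenerate or zero. In both cases the complexification of $F$ has a basis $w_1,w_2$ with $w_i^T\beta w_i=0$. By (a) and (2.2),

$$(X_{21}w_i)^TJ^{-1}(X_{21}w_i)=0$$

for all $X\in T$, and hence for all $X$ in the complexification $T_{\mathbb C}$.

Thus $\{X_{21}w_i:X\in T_{\mathbb C}\}$ is a totally isotropic subspace for a nondegenerate symmetric bilinear form on $\mathbb C^{n-\nu}$. Its dimension is at most $\lfloor(n-\nu)/2\rfloor\le\lfloor n/2\rfloor-1$. Since $X_{11}=0$, the map $X\mapsto X|_F$ has rank at most $2\lfloor n/2\rfloor-2$ on $T_{\mathbb C}$, and so on $T$. Passing to $W$ increases the rank by at most one. □

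**Theorem 2.3.** *Let $a\ge1$ and $a-1\le n\le2a+1$. If a subspace $W$ of $S_n$ contains no $X$ with $\pi(X)=a$, then*

$$\dim W\le\begin{cases}\delta_a(n),& n<2a,\\ \delta_a(n)+1,& n\in\{2a,2a+1\}.\end{cases}$$

**Proof.** We use induction on $n$, noting that every $W_F$ inherits the hypothesis. Let

$$\Omega=\{X\in W:\pi(X)\ge a+1\}.$$

If $\Omega$ is empty, Proposition 2.1 applies. This covers $n\le a$.

Suppose that $\Omega\ne\emptyset$, so that $n\ge a+1$. The set $\Omega$ is open and semialgebraic. It is disjoint from $-\Omega$ because $2(a+1)>n$. Its boundary therefore disconnects $W$.

We use three standard facts on semialgebraic sets [2]: their boundaries have positive codimension; a closed one of codimension at least two does not disconnect a vector space; and each is a finite union of analytic submanifolds. After partitioning $\partial\Omega$ by rank, these give an analytic hypersurface $\mathcal H\subseteq\partial\Omega$ of constant nullity $\nu$.

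Take $Z\in\mathcal H$. Since $Z\notin\Omega$, we have $\pi(Z)\le a-1$. Since $Z$ is a limit of points of $\Omega$, we have $\pi(Z)+\nu\ge a+1$. Hence $\nu\ge2$.

If Lemma 2.2(b) applies, then $n-2<2a$ and the induction hypothesis give

$$\dim W\le\delta_a(n-2)+2\lfloor n/2\rfloor-1=\delta_a(n)+2(\lfloor n/2\rfloor-a)+1,$$

which proves the claim.

Otherwise $\nu=2$ and $\pi(Z)=a-1$, and we may take $\beta=\operatorname{diag}(1,0)$. Let $X\in W$ have $X_{11}=\alpha\beta$ with $\alpha\ne0$, and put $v=X_{21}e_2$. By (2.1),

$$\det S(\tau X)=-\alpha\,(v^TJ^{-1}v)\,\tau^3+O(\tau^4).$$

If $v^TJ^{-1}v\ne0$, this is negative for some small $\tau$. Then $\pi(Z+\tau X)=a$, which is excluded. So $v^TJ^{-1}v=0$ for these $X$, and by density for every $X\in W$.

It follows that the vectors $Xe_2=(0,v)$ form a space of dimension at most $\lfloor n/2\rfloor-1\le a-1$. Applying the induction hypothesis with $F=\mathbb Re_2$ completes the proof, since $\delta_a(n)=\delta_a(n-1)+a-1$. □

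For $1\le a\le b$, let $\gamma(a,b)$ be the least codimension of a subspace of $S_{a+b}$ on which $\lambda_a=\lambda_{a+1}$ identically. Put

$$h=\lceil (a+b)/2\rceil,\qquad \epsilon=2h-a-b,\qquad \theta(a,b)=h(h+1)-\binom{a+\epsilon}2 .$$

**Theorem 2.4.** *For $1\le a\le b$,*

$$\tfrac12h(h+3)\le\theta(a,b)\le\gamma(a,b)\le\tfrac12b(b+3)<2\,\theta(a,b).$$

*Moreover $\gamma(a,b)=\theta(a,b)$ if $a=1$ or $b\le a+1$.*

**Proof.** We begin with $\theta\le\gamma$. Say that a subspace $W\subseteq S_n$ has property (P) if every $X\in W$ with $\pi(X)\ge a$ satisfies $\pi(X)\ge a+1$ and $\lambda_a(X)=\lambda_{a+1}(X)$. This property passes to $W_F$. We claim that (P) implies

$$\dim W\le\psi(n):=\lfloor n/2\rfloor^2+\binom a2+\epsilon(a-1) \tag{2.3}$$

for all $n\ge2a-2+\epsilon$ with $n\equiv\epsilon\pmod 2$.

For $n=2a-2+\epsilon$ we have $\psi(n)=\delta_a(n)$, and Theorem 2.3 applies. For larger $n$,

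$$\psi(n)-\psi(n-2)=2\lfloor n/2\rfloor-1>2(a-1),$$

so $\psi(n)\ge\delta_a(n)$. By Proposition 2.1 we may therefore assume that $\Omega=\{X\in W:\pi(X)\ge a\}$ is nonempty.

The eigenvalue $\lambda_a$ is multiple throughout the open subset $\Omega+\mathbb RI$ of $W^+=W+\mathbb RI$. Choose a point $Z$ of this set where its multiplicity $\nu\ge2$ is least, and shift $Z$ so that $\lambda_a(Z)=0$. Near $Z$ the multiplicity cannot increase, so it is constant in $W^+$. There $\lambda_a$ is the mean of an isolated group of eigenvalues, and hence is analytic. Its derivative in the direction $I$ is one, so its zero set near $Z$ is a hypersurface of $W^+$ of constant nullity $\nu$.

In Lemma 2.2 we can now take $\beta=I_\nu$, so part (b) applies to $W^+$. Restricting the map in (b) to $W$ gives

$$\dim W\le\dim W_F+2\lfloor n/2\rfloor-1,$$

and (2.3) follows by induction. Since $\binom{a+b+1}2-\psi(a+b)=\theta(a,b)$, we obtain $\theta\le\gamma$.

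Next, the matrices $X\in S_{a+b}$ for which $X[b+1]$ is a multiple $\mu I$ of the identity form a subspace of codimension $b(b+3)/2$. By interlacing, $\lambda_{a+1}\ge\lambda_{b+1}\ge\mu\ge\lambda_a$ on it. Hence $\gamma\le b(b+3)/2$.

Put $\alpha=a+\epsilon$. Then $1\le\alpha\le h$ and $b=2h-\alpha$. This gives $\theta\ge h(h+3)/2$ and

$$2\theta-\tfrac12b(b+3)=h(2\alpha-1)-\tfrac12\alpha(3\alpha-5)\ge\tfrac12\alpha(\alpha+3)>0 .$$

If $b\le a+1$ then $b=h$, so $\gamma=\theta$.

Finally let $a=1$ and $k=\lfloor(1+b)/2\rfloor$. The matrices

$$\begin{bmatrix}R&-K\\K&R\end{bmatrix},\qquad R\in S_k,\quad K^T=-K,$$

represent Hermitian matrices, so all their eigenvalues have even multiplicity. If $1+b$ is odd, append the diagonal block $[r_{11}]$, which does not exceed the largest eigenvalue. We obtain a space of dimension $k^2=\psi(1+b)$ on which $\lambda_1=\lambda_2$. Thus $\gamma=\theta$ again. □

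## 3. A max characterization

We need two classical results. The first is Ky Fan's principle [14]: the sum $\omega(Y)$ of the $\ell$ largest eigenvalues of $Y\in S_t$ equals $\max_{G\in\Psi}\langle Y,G\rangle$.

The second is the first order perturbation formula [9]. Let $\lambda_{j+1}(Z)=\dots=\lambda_{j+\nu}(Z)$ be a maximal group of equal eigenvalues, and let the columns of $Q$ be an orthonormal basis of its eigenspace. Then

$$\lambda_{j+i}'(Z;Y)=\lambda_i(Q^TYQ),\qquad 1\le i\le\nu. \tag{3.1}$$

Diagonalizing each $Q^TYQ$ produces an orthonormal basis $(w_i)$ with

$$Zw_i=\lambda_i(Z)w_i,\qquad\lambda_i'(Z;Y)=w_i^TYw_i. \tag{3.2}$$

Let $t=a+\ell+b$ and $\varphi=\lambda_{a+1}+\dots+\lambda_{a+\ell}$. For a subspace $\mathcal L\subseteq S_t$ and $Y\in\mathcal L$ we have

$$\varphi^{\mathcal L}(Y):=\sup_{Z\in\mathcal L}[\varphi(Z+Y)-\varphi(Z)]=\sup_{Z\in\mathcal L}\varphi'(Z;Y)\le\omega(Y). \tag{3.3}$$

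The two suprema agree because $\varphi$ is Lipschitz and positively homogeneous, so that

$$\varphi(Z+Y)-\varphi(Z)=\int_0^1\varphi'(Z+\tau Y;Y)\,d\tau,\qquad \varphi'(Z;Y)=\lim_{\tau\downarrow0}[\varphi(Z/\tau+Y)-\varphi(Z/\tau)].$$

The inequality follows from (3.2) and Ky Fan's principle. Adding a multiple of $I$ to $Z$ changes neither expression under the suprema.

Call $\mathcal L$ *exact* if $\varphi^{\mathcal L}=\omega$ on $\mathcal L$. The substitution $Z\mapsto-Z-Y$ shows that $\varphi^{\mathcal L}$ is unchanged when $a$ and $b$ are interchanged. If $a=0$, every subspace is exact, as one sees by taking $Z=0$. For $1\le a\le b$ we seek the max characterization

$$\omega(Y)=\max_{Z\in\mathcal L}\varphi'(Z;Y)\qquad\text{for all }Y\in\mathcal L. \tag{3.4}$$

**Lemma 3.1.** *Let $E$ be spanned by orthonormal eigenvectors for the $\ell$ largest eigenvalues of $Y$. If $ZE=0$ and $\pi(Z)=a$, then $\varphi'(Z;Y)=\omega(Y)$.*

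**Proof.** The zero eigenvalues of $Z$ begin at index $a+1$. By (3.1), $\varphi'(Z;Y)$ is the sum of the $\ell$ largest eigenvalues of the compression of $Y$ to $\ker Z$. As $E\subseteq\ker Z$, Ky Fan's principle shows that this sum is $\omega(Y)$. □

**Theorem 3.2.** *Let $\ell=1$ and $1\le a\le b$. If $I\in\mathcal L$ and $\operatorname{codim}\mathcal L<\gamma(a,b)$, then (3.4) holds. Some subspace of codimension $\gamma(a,b)$ containing $I$ is not exact.*

**Proof.** Suppose that $Y\in\mathcal L$ satisfies $\varphi'(Z;Y)<\lambda_1(Y)$ for all $Z\in\mathcal L$. Let $E$ be the whole eigenspace of $\lambda_1(Y)$, and put $\nu=\dim E$ and $n=t-\nu$. The space $\mathcal L_E\subseteq S_n$ contains $\lambda_1(Y)I-Y$, which is positive definite on $E^\perp$.

No $Z\in\mathcal L$ has

$$\ker Z=E,\qquad a+1-\nu\le\pi(Z)\le a. \tag{3.5}$$

Indeed, $E$ would then be the eigenspace of $\lambda_{a+1}(Z)$, and (3.1) would give $\varphi'(Z;Y)=\lambda_1(Y)$. Taking $Z=Y-\lambda_1(Y)I$ shows that $\nu\le a$. Hence $n\ge b+1\ge a+1$.

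A congruence carries $\mathcal L_E$ to a space $W\subseteq S_n$ containing $I$, and preserves inertia. If $X\in W$ and $\lambda_j(X)>\lambda_{j+1}(X)$, then some $X-\mu I$ is nonsingular with $j$ positive eigenvalues. Since (3.5) is impossible, $\lambda_{a+1-\nu}=\lambda_{a+1}$ on $W$.

Now $a+b=n+\nu-1$. If $X\in S_{a+b}$ and $X[n]\in W$, interlacing gives

$$\lambda_{a+1}(X[n])\le\lambda_{a+1}(X)\le\lambda_a(X)\le\lambda_{a+1-\nu}(X[n]),$$

so $\lambda_a(X)=\lambda_{a+1}(X)$. These $X$ form a subspace with the same codimension as $W$. Therefore $\gamma(a,b)\le\operatorname{codim}W\le\operatorname{codim}\mathcal L$, which proves the first assertion.

Conversely, let $W\subseteq S_{a+b}$ attain $\gamma(a,b)$. It contains $I$ by maximality. Put

$$\mathcal L=\{Z\in S_t:Z[t-1]\in W\}.$$

By interlacing, $\lambda_{a+1}(Z)=\lambda_{a+1}(Z[t-1])$ on $\mathcal L$. For $Y=e_te_t^T\in\mathcal L$ we thus have $\varphi^{\mathcal L}(Y)=0<1=\omega(Y)$. □

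**Theorem 3.3.** *Let $\ell\ge1$, $1\le a\le b$ and $k=\min\{b,a+1\}$. If $\operatorname{codim}\mathcal L<k(k+3)/2$, then (3.4) holds. Some subspace of codimension $b(b+3)/2$ containing $I$ is not exact. In particular the bound is best possible when $b\le a+1$.*

**Proof.** Given $Y\in\mathcal L$, take $E$ as in Lemma 3.1. Enlarge it to a subspace $F$ of codimension $n=a+k\in\{2a,2a+1\}$. Then

$$\dim\mathcal L_F>\binom{n+1}2-\tfrac12k(k+3)=\delta_a(n)+1 .$$

By Theorem 2.3, some $Z\in\mathcal L_F$ has $\pi(Z)=a$. Lemma 3.1 gives (3.4).

For the second assertion, let $\mathcal L$ consist of all $Z$ for which $Z[b+1]$ is a multiple of the identity. Let $D=\operatorname{span}\{e_1,\dots,e_{b+1}\}$, and let $Y$ be the projector onto the last $\ell$ coordinates. Then $YD=0$, $Y\in\mathcal L$ and $\omega(Y)=\ell$. In computing $\varphi^{\mathcal L}(Y)$ we need only consider $Z$ with $Z[b+1]=0$. For these, interlacing gives $\lambda_{a+1}(Z)\ge0\ge\lambda_{a+\ell}(Z)$.

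Suppose that $\varphi(Z)\ne0$, so that $M=\max\{\lambda_{a+1}(Z),-\lambda_{a+\ell}(Z)\}>0$. Take the basis (3.2), and let $P$ project onto the span of $w_{a+1},\dots,w_{a+\ell}$. If $M=\lambda_{a+1}(Z)$, choose a unit vector $v\in D$ orthogonal to the last $b$ vectors $w_i$. Then

$$0=v^TZv\ge M(1-\|Pv\|^2)-M\|Pv\|^2 .$$

If $M=-\lambda_{a+\ell}(Z)$, choose a unit vector $v\in D$ orthogonal to the first $a$ vectors $w_i$. The same estimate then holds for $-v^TZv$. In both cases $\|Pv\|^2\ge\frac12$. Since $Y+vv^T\le I$,

$$\varphi'(Z;Y)=\langle P,Y\rangle\le\ell-\tfrac12 .$$

Now take any $Z$ with $Z[b+1]=0$. The Lipschitz function $\tau\mapsto\varphi(Z+\tau Y)$ has right derivative at most $\ell-\frac12$ off its zero set. Its derivative vanishes almost everywhere on its zero set. Integration gives $\varphi^{\mathcal L}(Y)\le\ell-\frac12$. □

These theorems describe the worst subspaces. A typical subspace becomes exact in a much smaller dimension.

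**Theorem 3.4.** *Let $\ell=1$ and $a,b,s\ge1$. For almost every $(B_1,\dots,B_s)\in S_t^s$, the space $\mathcal L=\operatorname{span}\{I,B_1,\dots,B_s\}$ is exact if and only if $s\ge t+1$.*

**Proof.** The quantity

$$\varphi^{\mathcal L}(B(y))=\sup_z[\varphi(B(z+y))-\varphi(B(z))]$$

is Lipschitz in $y$ and lower semicontinuous in the tuple. In particular it is measurable, so Fubini's theorem may be used.

Fix $B_1$ with simple eigenvalues, and let $u$ be a unit eigenvector for $\lambda_1(B_1)$. Relative to $\mathbb Ru\oplus u^\perp$, write

$$B_j=\mu_jI+\begin{bmatrix}0&c_j^T\\c_j&C_j\end{bmatrix}.$$

Here $c_1=0$ and $C_1$ is negative definite. For $j\ge2$, the triples $(\mu_j,c_j,C_j)$ are linear coordinates for the remaining matrices.

Let $s\ge t+1$. For fixed $c_2,\dots,c_s\in\mathbb R^{t-1}$ there is a nontrivial relation $\sum_{j\ge2}z_jc_j=0$. Put $C=\sum_{j\ge2}z_jC_j$. For almost all $C_2,\dots,C_s$, the matrix $(-C_1)^{-1/2}C(-C_1)^{-1/2}$ has simple eigenvalues. Then $\pi(C+\tau C_1)=a$ for some $\tau$. Lemma 3.1, with $Z=\operatorname{diag}(0,C+\tau C_1)\in\mathcal L$, gives $\varphi^{\mathcal L}(B_1)=\omega(B_1)$.

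By a linear change of parameters, for each fixed $y\ne0$ the equality $\varphi^{\mathcal L}(B(y))=\omega(B(y))$ holds for almost every tuple. Taking all rational $y$ and using continuity proves exactness.

Let $s\le t$. For almost every tuple, $c_2,\dots,c_s$ are linearly independent. Suppose that $\mathcal L$ is exact. Then $\varphi'(B(z^i);B_1)\to\lambda_1(B_1)$ for some sequence $z^i$. As $\varphi'(0;B_1)<\lambda_1(B_1)$, we may normalize and assume that $z^i\to z$ with $\|z\|=1$.

By (3.2) there are unit eigenvectors $u_i$ for $\lambda_{a+1}(B(z^i))$ with $u_i^TB_1u_i\to\lambda_1(B_1)$. Up to sign, $u_i\to u$. Hence $B(z)u=\lambda_{a+1}(B(z))u$. This forces $\sum_jz_jc_j=0$, so $z=\pm e_1$ and

$$\lambda_{a+1}(\pm B_1)=\pm\lambda_1(B_1).$$

That is impossible, because the eigenvalues are simple and $1<a+1<t$. □

## 4. Matrix valued functions

We return to the setting of Section 1, with $\sigma_{r+1}>0$. For a rectangular matrix $M$ write

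$$\widehat M=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},$$

so that $\sigma_i(M)=\lambda_i(\widehat M)$. The inclusions in the next proposition are the usual chain rule estimates; we prove them for completeness.

**Proposition 4.1.** *We have $g^\bullet(x;y)=\varphi^{\mathcal L}(B(y))$. Hence $\partial^\bullet g(x)\subseteq\Gamma$, with equality if and only if $\mathcal L$ is exact. If $A$ is smooth, then also $\partial^\circ g(x)\subseteq\Gamma$.*

**Proof.** Let $H=\sum_jy_j\widehat{A_j}$. The columns of

$$Q=\frac1{\sqrt2}\begin{bmatrix}U_2\\V_2\end{bmatrix}$$

are an orthonormal basis of the eigenspace of $\widehat{A(x)}$ for $\sigma_{r+1}$, and $Q^THQ=B(y)$. As eigenvalues are Lipschitz, (3.1) gives $g'(x;y)=\varphi(B(y))$. Therefore

$$g^\bullet(x;y)=\sup_z[g'(x;z+y)-g'(x;z)]=\varphi^{\mathcal L}(B(y)).$$

The support function of $\Gamma$ is $\omega(B(y))$. Both $\varphi^{\mathcal L}$ and $\omega$ increase by $\ell\mu$ when $\mu I$ is added to their argument. With (3.3), this proves the assertions about $\partial^\bullet g(x)$.

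If $A$ is smooth, then $\widehat{A(x'+\tau y)}=\widehat{A(x')}+\tau H+o(\tau)$ as $x'\to x$ and $\tau\downarrow0$. Put $\Phi=\lambda_{r+a+1}+\dots+\lambda_{r+a+\ell}$. Integrating along segments gives

$$g^\circ(x;y)\le\limsup_{M\to\widehat{A(x)}}\Phi'(M;H).$$

By (3.2), $\Phi'(M;H)=\langle P,H\rangle$, where $P$ is a projector of rank $\ell$ onto corresponding eigenvectors of $M$. Every limit of such projectors has its range in that of $Q$. Ky Fan's principle now gives $g^\circ(x;y)\le\omega(B(y))$. □

**Theorem 4.2.** *Let $A$ be Lipschitz near $x$ and Gâteaux differentiable at $x$. Suppose that the group $\sigma_{r+1}=\dots=\sigma_{r+t}$ is positive and has defect $d$. Put $a_*=\min\{a,b\}$ and $b_*=\max\{a,b\}$. Then*

$$\partial^\bullet g(x)=\bigl\{(\langle U_2^TA_jV_2,G\rangle)_{j=1}^s:\ G\in S_t,\ 0\le G\le I,\ \operatorname{tr}G=\ell\bigr\}$$

*in each of the following cases:*

(i) *$a_*=0$;*

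(ii) *$a_*\ge1$, $\ell=1$ and $d<\gamma(a_*,b_*)$, which holds in particular if $d<\theta(a_*,b_*)$;*

(iii) *$a_*\ge1$ and $d<k(k+3)/2$, where $k=\min\{b_*,a_*+1\}$.*

*If $A$ is smooth, then in these cases $\partial^\circ g(x)$ is the same set.*

*The bound $\gamma$ in* (ii) *is best possible, and so is the bound in* (iii) *when $|a-b|\le1$. More precisely, there is an affine $A$ whose defect equals the bound and for which both subdifferentials are strictly smaller than the displayed set.*

**Proof.** The displayed set is $\Gamma$. The formulae follow from Proposition 4.1, Theorems 3.2 and 3.3, and the remarks preceding (3.4).

For sharpness, let $B_1,\dots,B_s$ span one of the inexact spaces $\mathcal L$ constructed in those theorems. Take $A(y)=I_t+B(y)$ and $x=0$. Near $0$ this matrix is positive definite, so $g(y)=\ell+\varphi(B(y))$. By homogeneity,

$$g^\circ(0;y)=g^\bullet(0;y)=\varphi^{\mathcal L}(B(y)),$$

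which is less than $\omega(B(y))$ for some $y$. □

Case (i) is the known one and contains [17, Theorem 4.2] for positive singular values. Case (iii) includes trimmed sums within the group.

**Corollary 4.3.** *Suppose that the group is positive and $t\ge3$, and let $h=\lfloor t/2\rfloor$. If $d<h(h+3)/2$, then for every $i=1,\dots,t$,*

$$\partial^\bullet(\sigma_{r+i}\circ A)(x)=\bigl\{(\langle U_2^TA_jV_2,G\rangle)_{j=1}^s:\ G\in S_t,\ G\ge0,\ \operatorname{tr}G=1\bigr\}. \tag{4.1}$$

*For smooth $A$ this is also the Clarke subdifferential. For every $t\ge3$, both conclusions fail at $i=\lceil t/2\rceil$ for some affine $A$ with $d=h(h+3)/2$.*

**Proof.** Apply Theorems 4.2 and 2.4 with $a=i-1$ and $b=t-i$. For $i=\lceil t/2\rceil$ we have $a\le b=h$, so $\gamma(a,b)=h(h+3)/2$. □

**Corollary 4.4.** *Fix the matrix $A(x)$, a positive group of its singular values, and an index $1<i<t$. For almost every value of the derivative $(A_1,\dots,A_s)$, formula (4.1) holds if and only if $s\ge t+1$.*

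**Proof.** The linear map $A_j\mapsto B_j$ is onto $S_t$. Apply Theorem 3.4 and Proposition 4.1. □

**Remark 4.5.** The same proofs apply to the eigenvalues of a symmetric matrix valued function. One takes $B_j=Q^TA_jQ$, where the columns of $Q$ are an orthonormal basis of the eigenspace. No positivity is needed.

**Remark 4.6.** For one prescribed member inside a positive group, Theorem 2.4 evaluates the threshold exactly when that member is the second, the last but one, or a median. For the other members it determines the threshold only within a factor of two. The bound in Theorem 4.2(iii) is not claimed to be sharp when $|a-b|\ge2$.

## 5. Zero singular values

Suppose now that $\sigma_{r+1}=0$. Then $A(x)$ has rank $r$ and $t=n-r$. Put $q=m-r\ge t$. Let $U_2$ consist of the last $q$ columns of $U$, and $V_2$ of the last $t$ columns of $V$. The appropriate definitions are now

$$B_j=U_2^TA_jV_2,\qquad\mathcal L=\operatorname{span}\{B_1,\dots,B_s\}\subseteq\mathbb R^{q\times t},\qquad d=\operatorname{codim}\mathcal L,$$

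$$\Psi=\Bigl\{G\in\mathbb R^{q\times t}:\sigma_1(G)\le1,\ \sum_i\sigma_i(G)\le\ell\Bigr\},$$

with $\Gamma$ still given by (1.1). Put $\varphi=\sigma_{a+1}+\dots+\sigma_{a+\ell}$ and $\omega=\sigma_1+\dots+\sigma_\ell$. By von Neumann's trace inequality, $\omega$ is the support function of $\Psi$; compare [17, Theorem 3.2].

Formula (3.3) and Lemma 3.1 apply to the matrices $\widehat Z$ and $\widehat Y$. Proposition 4.1 also remains true, with the same proof. Indeed, the columns of $Q=\operatorname{diag}(U_2,V_2)$ span the kernel of $\widehat{A(x)}$, and $Q^THQ=\widehat{B(y)}$. In particular $\partial^\bullet g(x)=\Gamma$ whenever $a=0$.

**Theorem 5.1.** *Let $\sigma_{r+1}=0$ and $a\ge1$. If $d<q-\ell$, then $\partial^\bullet g(x)=\Gamma$, and for smooth $A$ also $\partial^\circ g(x)=\Gamma$. If $b=0$, both conclusions fail for some linear $A$ with $d=q-\ell$.*

**Proof.** We use Flanders' theorem [6]: a space of real $\mu\times\nu$ matrices, all of rank at most $\rho$, has dimension at most $\rho\max\{\mu,\nu\}$.

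Given $Y\in\mathcal L$, choose orthonormal coordinates in which $Y$ is diagonal with decreasing nonnegative entries. The members of $\mathcal L$ supported on the last $q-\ell$ rows and the last $a$ columns form a space of dimension greater than $(a-1)(q-\ell)$. Since $q-\ell\ge a$, this space contains a matrix $Z$ of rank $a$.

Then $\pi(\widehat Z)=a$, and $\widehat Z$ annihilates the eigenvectors $(e_i,e_i)$, $i\le\ell$, of $\widehat Y$. Lemma 3.1 shows that $\mathcal L$ is exact, and Proposition 4.1 gives the formulae.

Now let $b=0$. Let $\mathcal L$ be the space of all $Z$ with $Ze_1\in\operatorname{span}\{e_1,\dots,e_\ell\}$. Its codimension is $q-\ell$. Take

$$Y=\sum_{i=1}^\ell e_ie_{i+1}^T\in\mathcal L,\qquad P_0=YY^T,\qquad Q_0=Y^TY .$$

Then $\omega(Y)=\ell$, and $P_0$ and $Q_0$ are projectors of rank $\ell$.

Let $Z\in\mathcal L$ have rank $t$. By (3.2), there is a singular value decomposition $Z=\sum_{i=1}^t\sigma_i(Z)u_iv_i^T$ with $\varphi'(Z;Y)=\sum_{i>a}u_i^TYv_i$. Put $P=\sum_{i>a}u_iu_i^T$ and $Q=\sum_{i>a}v_iv_i^T$. Since $u^TYv\le\|P_0u\|\,\|Q_0v\|$,

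$$\varphi'(Z;Y)\le\tfrac12\bigl(\langle P,P_0\rangle+\langle Q,Q_0\rangle\bigr).$$

Both inner products are at most $\ell$. If $\|Qe_1\|^2\ge\frac12$, then $\langle Q,Q_0\rangle\le\ell-\frac12$, because $Q_0e_1=0$. Otherwise the nonzero vector $w=Ze_1$ satisfies

$$\|Pw\|\le\sigma_{a+1}(Z)\|Qe_1\|\le\sigma_a(Z)\|(I-Q)e_1\|\le\|(I-P)w\|.$$

As $w$ lies in the range of $P_0$, this gives $\langle P,P_0\rangle\le\ell-\frac12$. In both cases $\varphi'(Z;Y)\le\ell-\frac14$.

The matrix $Z+\tau Y$ has rank $t$ for all but finitely many $\tau$, so $\varphi(Z+Y)-\varphi(Z)\le\ell-\frac14$. Matrices of rank $t$ are dense in $\mathcal L$. Hence $\varphi^{\mathcal L}(Y)\le\ell-\frac14<\omega(Y)$.

Finally let $A$ be a linear map onto $\mathcal L$, and $x=0$. By homogeneity $g^\circ(0;\cdot)=g^\bullet(0;\cdot)$, so both subdifferentials are strictly smaller than $\Gamma$. □

**Theorem 5.2.** *Fix the matrix $A(x)$, and let $\sigma_{r+1}=0$, $\ell=1$ and $a\ge1$. For almost every value of the derivative, $\partial^\bullet g(x)=\Gamma$ if and only if $s\ge q+t$.*

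**Proof.** We follow the proof of Theorem 3.4. Fix $B_1$ with distinct singular values. Choose coordinates in which it is diagonal, say $B_1=\operatorname{diag}(\sigma,C_1)$ with $\sigma>\sigma_1(C_1)$. For $j\ge2$, subtract from $B_j$ the multiple of $B_1$ which makes its $(1,1)$ entry zero. Let $c_j\in\mathbb R^{q+t-2}$ list the other entries of the first row and column of the result, and let $C_j$ be its trailing block.

If $s\ge q+t$, there is a nontrivial relation $\sum_{j\ge2}z_jc_j=0$. With $C=\sum_{j\ge2}z_jC_j$, every matrix $Z_\tau=\operatorname{diag}(\sigma,C_1+\tau C)$ lies in $\mathcal L$. For a suitable diagonal $C$, the polynomial

$$\tau\mapsto\det\bigl(\sigma^2I-(C_1+\tau C)^T(C_1+\tau C)\bigr)$$

has degree $2(t-1)$ and simple roots. Its leading coefficient and discriminant are polynomials in $C$, so the same is true for almost every $C$.

For such $C$, the number of singular values of $C_1+\tau C$ exceeding $\sigma$ is $0$ at $\tau=0$ and is $t-1\ge a$ for large $\tau$. It changes by at most one at a time, so it equals $a$ for some $\tau$. Lemma 3.1, applied to $\widehat{Z_\tau}-\sigma I$ and $\widehat{B_1}$, gives $\varphi^{\mathcal L}(B_1)=\sigma$. Exactness for almost every tuple follows as before.

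If $s<q+t$, then $c_2,\dots,c_s$ are linearly independent for almost every tuple. Suppose that $\mathcal L$ is exact. The limit argument of Theorem 3.4 produces a unit vector $z$ such that $(e_1,e_1)$ is an eigenvector of $\widehat{B(z)}$ with eigenvalue $\sigma_{a+1}(B(z))$. Independence forces $z=\pm e_1$. Then $\sigma_{a+1}(B_1)=\pm\sigma$, a contradiction. □

Taking $\ell=1$ and $b=0$ in these two theorems gives the following result for the smallest singular value.

**Corollary 5.3.** *Suppose that $A(x)$ has rank $r\le n-2$. Then*

$$\partial^\bullet(\sigma_n\circ A)(x)=\Bigl\{(\langle U_2^TA_jV_2,G\rangle)_{j=1}^s:\ G\in\mathbb R^{q\times t},\ \sum_i\sigma_i(G)\le1\Bigr\}$$

*whenever $d<m-r-1$, and this bound is best possible. For almost every value of the derivative, the formula holds if and only if $s\ge m+n-2r$.*
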